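# Cycles of every even period in a weakly loaded layered neural network with symmetric sequence processing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The layered network of Metz and Theumann, with Hebbian weight $\nu$ and symmetric sequential weight $1-\nu$, admits no period above two at load $\alpha=0$. We prove that its order-parameter dynamics loses this property at arbitrarily small $\alpha>0$. Fix an interval in $0<\nu<2/3$, a sufficiently large number $c\equiv2\pmod 4$ of condensed patterns, and an even period. For all sufficiently small $\alpha$, and at sufficiently low temperature, the interval contains a narrow window of $\nu$ with a stable cycle of that period and a window with topological chaos. The same holds near $\nu=2/33$ for $c=7$ and Hebbian noise. The value $2/3$ is sharp: for $\nu\ge2/3$ a Lyapunov function excludes cycles at every positive load and every temperature.

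## I. Introduction

Networks in which a Hebbian term competes with a symmetric coupling between consecutive patterns are standard models of correlated attractors [1,2]. Metz and Theumann [3] studied this competition on the solvable feed-forward architecture of Domany, Kinzel and Meir [4], and found a cyclic phase when the Hebbian term is weak. Every stable cycle they observed had period two, also at extensive load. They attributed this to the symmetric sequential interaction, since an asymmetric sequence of $c$ patterns gives period $c$ [5]. Their later study of the recurrent network again found period two [6].

At zero load there is a theorem behind the observation. A synchronous network with symmetric couplings has no period above two, both for threshold units [7] and for monotonic analog units [8], and the zero-load overlap equations are a network of this kind. At positive load, however, the overlaps are coupled to a crosstalk noise with its own dynamics, and these theorems do not apply. We ask whether a symmetric pattern matrix still forces period two in that case.

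Long cycles and chaos of order parameters are known in other associative memories, with higher-order synapses [9], non-monotonic units [10] or nonreciprocal pattern couplings [11]. The closest precedent is the work of Kawamura, Tokunaga and Okada [10]. They found chaos that is absent at $\alpha=0$ but survives as $\alpha\to0$, with a non-monotonic transfer function supplying the fold in the map. The model of Ref. [3] has none of these ingredients.

It will be shown that the answer is no. When the noise is very weak on one layer and much stronger on the next, the noise alone can fold the two-layer map. At small load and low temperature this produces stable cycles of every even period, and topological chaos, in narrow windows of $\nu$. As $c$ varies, the windows are dense in $(0,2/3)$. For $\nu\ge2/3$ there are no cycles at all.

Section II recalls the model and its recursion relations. Section III states the results and derives them from a one-dimensional map, with the longer calculations placed in three appendices. Section IV discusses their scope.

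## II. The model and the dynamics

Each layer $l$ has $N$ binary units and stores $\alpha N$ independent unbiased patterns $\boldsymbol\xi^\mu(l)$. Layer $l+1$ is updated in parallel at temperature $T=1/\beta$ through the couplings
$$J_{ij}(l)=N^{-1}\sum_{\mu,\rho}\xi_i^\mu(l+1)X_{\mu\rho}\,\xi_j^\rho(l).$$
The matrix $X$ has two cyclic blocks. The block of the $c\ge3$ condensed patterns is
$$(A\mathbf m)_\mu=\nu m_\mu+(1-\nu)(m_{\mu-1}+m_{\mu+1}),\qquad \mu\in\mathbb Z_c. \tag{1}$$
The block of the remaining patterns has the same form with $b$ in place of $\nu$, and $0\le\nu,b\le1$. The spectrum of $A$ lies in $[3\nu-2,\,2-\nu]$.

All our statements concern the $N\to\infty$ recursion relations of Ref. [3]. Let a prime denote the next layer, $\langle\cdot\rangle$ the uniform average over $\boldsymbol\xi\in\{\pm1\}^c$, and $Dz$ the standard Gaussian measure. The overlaps and the susceptibility obey
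$$\mathbf m'=\Big\langle\boldsymbol\xi\int Dz\,\tanh\beta(\boldsymbol\xi\cdot A\mathbf m+\Delta z)\Big\rangle,\qquad
K=\beta\Big\langle\int Dz\,\operatorname{sech}^2\beta(\boldsymbol\xi\cdot A\mathbf m+\Delta z)\Big\rangle. \tag{2}$$
The case $T=0$ is the limit $\beta\to\infty$. We call the numbers $\boldsymbol\xi\cdot A\mathbf m$ the *fields* of $\mathbf m$.

The noise variance $\Delta^2=C_0^2$ belongs to a hierarchy of correlations $C_n^2$, given in Eqs. (A8)–(A11) of Ref. [3]. We use its Fourier form. Put
$$\lambda(\theta)=b+2(1-b)\cos\theta,\qquad [F]=\frac1\pi\int_0^\pi F(\theta)\,d\theta,\qquad \Lambda_j=[\lambda^{2j}],$$
and write $C_n^2=\alpha[\lambda^2v\cos n\theta]$. The hierarchy becomes
$$\Delta^2=\alpha[\lambda^2v],\qquad v'=1+K^2\lambda^2v. \tag{3}$$
For Hebbian noise, $b=1$, this is $\Delta'^2=\alpha+K^2\Delta^2$.

A state is a pair $(\mathbf m,v)$, where $v$ is a positive continuous function. An input layer independent of the non-condensed patterns has $v=1$. A cycle is *stable* if it attracts at an exponential rate under all small perturbations of the $c$ overlaps and of $v$ in the supremum norm.

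For $\alpha=0$, the $2^c$ quantities $\tanh(\beta\,\boldsymbol\xi\cdot A\mathbf m)$ evolve as an analog network with the symmetric couplings $2^{-c}\boldsymbol\xi\cdot A\tilde{\boldsymbol\xi}$. This is why Refs. [7,8] apply there.

## III. Results

We begin with a strong Hebbian term.

**Theorem 1.** *Let $\alpha>0$, $T\ge0$ and $0\le b\le1$. Suppose that $A$ is positive semidefinite, as it is for every $c$ when $\nu\ge2/3$. Then every trajectory satisfies $\sum_l|\mathbf m(l+1)-\mathbf m(l)|^2<\infty$, and every periodic trajectory is a fixed point.*

The proof is in Appendix A. To describe what happens below $2/3$ we need two definitions.

We call the dynamics *chaotic* if it can imitate any sequence of coin tosses. That is, there are disjoint compact sets $M_0,M_1\subset\mathbb R^c$ such that, for every binary sequence $(\epsilon_j)_{j\ge1}$, some trajectory with $v(1)=1$ has $\mathbf m(2j+1)\in M_{\epsilon_j}$ for all $j$.

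Given $c$ and $b$, we call $\nu_*$ a *cascade point* if the following holds for every neighborhood $U$ of $\nu_*$ and every integer $k\ge1$. For each sufficiently small $\alpha>0$ there are nonempty open intervals $U_1,U_2\subset U$ and a $T_0>0$ such that, for $0\le T<T_0$:

1. when $\nu\in U_1$, there is a stable cycle on which $\mathbf m$ has least period $2k$;
2. when $\nu\in U_2$, the dynamics is chaotic.

**Theorem 2.** *Let $U\subset(0,2/3)$ be a nonempty open interval. For every sufficiently large $c\equiv2\pmod4$, some $\nu_*\in U$ is a cascade point for all $b\in[0,1]$.*

The effect does not require long sequences. It occurs at $c=7$, the smallest odd value for which Ref. [3] reports cycles.

**Theorem 3.** *For $c=7$ and $4/5\le b\le1$, the value $\nu_*=2/33$ is a cascade point. If $b=1$ and $T=0$, then for every sufficiently small $\alpha>0$ there is a $\nu$ near $2/33$ at which the input $S_i(1)=\operatorname{sgn}(\xi_i^{-2}+\xi_i^0+\xi_i^2)$ leads to a stable cycle of least period four.*

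### A. Reduction to a one-dimensional map

Cascade points arise at the edge of the existence range of a noiseless cycle. Borrowing a term from nonsmooth dynamics, we call $(\mathbf p,\mathbf q)$ a *grazing cycle* at $\nu_*\in(0,1)$ if two conditions hold.

**(a)** For $\nu$ close to $\nu_*$ on one side, no field of $\mathbf p$ or $\mathbf q$ vanishes, and
$$\mathbf q=\langle\boldsymbol\xi\operatorname{sgn}(\boldsymbol\xi\cdot A\mathbf p)\rangle,\qquad \mathbf p=\langle\boldsymbol\xi\operatorname{sgn}(\boldsymbol\xi\cdot A\mathbf q)\rangle.$$

**(b)** At $\nu_*$ no field of $\mathbf q$ vanishes, but some fields of $\mathbf p$ do, and these coincide up to sign as functions of $\nu$.

Write $A_*$ for $A$ at $\nu_*$. Let $\mathcal H_1$ and $\mathcal H_2$ be the sets of $\boldsymbol\xi$ on which the fields of $\mathbf p$ and $\mathbf q$, respectively, are positive in (a). Let $\Xi_1\subset\mathcal H_1$ be the set on which the field vanishes at $\nu_*$. Denote its common field by $\varrho(\nu)$, a nonconstant affine function, and its mean vector by $\boldsymbol\eta_1$.

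Let $\delta>0$ be the minimum of $\boldsymbol\xi\cdot A_*\mathbf q$ on $\mathcal H_2$. Among the minimizers, let $\Xi_2$ consist of those with the largest value of $\boldsymbol\xi\cdot A_*\boldsymbol\eta_1$, and let $\boldsymbol\eta_2$ be their mean. Note that $\boldsymbol\eta_2\ne0$. Define
$$G=\boldsymbol\eta_2\cdot A_*\boldsymbol\eta_1,\qquad \gamma=-G\sqrt{\Lambda_2/\Lambda_3}. \tag{4}$$
Since $|\lambda|\le2-b$, a negative $G$ gives $\gamma\ge|G|/(2-b)$.

**Proposition 1.** *Fix a grazing cycle, $b\in[0,1]$ and $\kappa>0$, and let $T=0$. There are continuous functions $\alpha(r)>0$ and $\nu(r)$, with $\alpha\to0$ and $\nu\to\nu_*$ as $r\to\infty$, with the following property. In coordinates $Z=(\mathbf x,w)$ obtained by rescaling $\mathbf m-\mathbf p$ and $v-1$, the two-layer map $R_r$ converges in $C^1$ on bounded sets to $R_\infty=\iota\circ Y$, where*
$$Y(Z)=\kappa e^{\gamma^2/2-\psi},\qquad \psi=\boldsymbol\eta_1\cdot A_*\mathbf x-\frac{[\lambda^2w]}{2\Lambda_1},$$
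$$\iota(y)=\Big(-\sqrt{\Lambda_2/\Lambda_3}\;y\,\boldsymbol\eta_2,\ \ \frac{\Lambda_1}{\Lambda_3}\,y^2\lambda^4\Big). \tag{5}$$

The proof is in Appendix B. At $Z=\iota(y)$ one has $\psi=\gamma y-y^2/2$. The limiting dynamics is therefore the unimodal map
$$f_\kappa(y)=Y(\iota(y))=\kappa\,e^{(y-\gamma)^2/2}. \tag{6}$$
The term of the exponent that is linear in $y$ comes from the overlaps. The quadratic term, which creates the fold, comes from the noise variance.

**Proposition 2.** *If a grazing cycle has $\gamma\ge3$, then $\nu_*$ is a cascade point.*

*Proof.* Fix $\kappa$. By continuity, every small $\alpha$ equals $\alpha(r)$ for some large $r$. The arguments below use only that the two-layer map $R$ is $C^1$-close to $R_\infty$ on a fixed ball.

At fixed $r$ this closeness survives small changes of $\nu$ and $T$. For the latter, note that $\tanh(h/T)$ is the average of $\operatorname{sgn}(h+T\chi)$ over a variable $\chi$ with density $\frac12\operatorname{sech}^2\chi$. Thus Eq. (2) is its own zero-temperature form averaged over a shift $T\chi$ of the fields. That form has bounded derivatives of every order when $\Delta$ is bounded below.

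*Cycles of $f_\kappa$.* Put $y_j(\kappa)=f_\kappa^j(\gamma)$, so that $y_1=\kappa$. The critical point $\gamma$ is fixed at $\kappa_1=\gamma$, and $y_2<\gamma$ for $\kappa$ slightly below $\gamma$. At $\kappa=1$ we have $y_2=e^{(\gamma-1)^2/2}>2\gamma$, and hence $y_j>2\gamma$ for all $j\ge2$.

It follows that $y_2-\gamma$ has a smallest zero $\kappa_2$ in $(1,\gamma)$. Given $\kappa_j$ with $j\ge2$, we have $y_{j+1}(\kappa_j)=\kappa_j<\gamma$. So $y_{j+1}-\gamma$ has a smallest zero $\kappa_{j+1}$ in $(1,\kappa_j)$. By minimality, at $\kappa_k$ the critical point has least period $k$, and its multiplier is zero.

*Persistence.* Let $y$ have least period $k$ under $f_\kappa$, with $|(f_\kappa^k)'(y)|<1$. The derivative of $R_\infty^k$ at $\iota(y)$ has rank at most one and spectral radius $|(f_\kappa^k)'(y)|$. In an equivalent norm, $R_\infty^k$ is then a contraction of a small ball into a smaller concentric ball. The same holds for $R^k$, which gives a stable cycle close to the limiting one. If a point is attracted to the limiting cycle, a fixed neighborhood of that point is attracted to the perturbed cycle for all large $r$.

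The $k$ values of $\mathbf x$ on the cycle are distinct by Eq. (5). The overlaps on alternate layers are close to $\mathbf p$ and $\mathbf q$, and $\mathbf p\ne\mathbf q$ by (b). Hence $\mathbf m$ has least period $2k$.

*Chaos.* We use the standard crossing argument for topological horseshoes [12]. Take $\kappa=1$ and a small $\varepsilon>0$, and put
$$J=[1+\varepsilon,\,2\gamma-1-\varepsilon],\qquad I_0=[1+\varepsilon,\,\gamma-\varepsilon],\qquad I_1=[\gamma+\varepsilon,\,2\gamma-1-\varepsilon].$$
The map $f_1$ sends one endpoint of each $I_i$ strictly below $J$ and the other strictly above $J$.

Call a path *crossing* if $Y$ takes every value in $J$ along it. Since $G<0$, a long enough segment $Z=(-t\boldsymbol\eta_2,0)$, $0\le t\le t_0$, is crossing, and it has $v=1$. Fix a ball containing this segment and $\iota(I_0\cup I_1)$ in its interior.

Any crossing path in the ball has a closed subpath on which $Y$ stays in $I_i$ and runs from one endpoint to the other. The image of this subpath under $R$ is again a crossing path in the ball. By nested compact intervals, every infinite sequence of $I_0$'s and $I_1$'s is realized by the values of $Y$ along some orbit starting on the segment.

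Finally, let $M_i$ be the closure of the set of overlaps of $R(Z)$, for $Z$ in the ball with $Y(Z)\in I_i$. These two sets are compact, and they are disjoint by Eq. (5). ∎

### B. Seven condensed patterns

*Proof of Theorem 3.* Write vectors with $m_{-\mu}=m_\mu$ as $(m_0,m_1,m_2,m_3)$, and take
$$\mathbf p=\tfrac1{32}(19,5,11,5),\qquad \mathbf q=\tfrac1{32}(7,15,7,7),\qquad \tilde{\mathbf q}=\tfrac18(1,4,1,2).$$
Put $z_j=(\xi_j+\xi_{-j})/2$. At $\nu_*=2/33$,
$$\begin{aligned}
264\,\boldsymbol\xi\cdot A_*\mathbf p&=87\xi_0+470z_1+166z_2+253z_3,\\
66\,\boldsymbol\xi\cdot A_*\mathbf q&=59\xi_0+58z_1+87z_2+56z_3,\\
132\,\boldsymbol\xi\cdot A_*\tilde{\mathbf q}&=125\xi_0+70z_1+188z_2+97z_3.
\end{aligned}$$
Each right-hand side has the form $H_0\xi_0+H(z)$. The table lists $H(z)$ together with the probability $P$ of the set $\{z,-z\}$.

| $z_1z_2z_3$ | $64P$ | $\mathbf p$ ($H_0=87$) | $\mathbf q$ ($H_0=59$) | $\tilde{\mathbf q}$ ($H_0=125$) |
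|---|---|---|---|---|
| 0 0 0 | 8 | 0 | 0 | 0 |
| + 0 0 | 8 | 470 | 58 | 70 |
| 0 + 0 | 8 | 166 | 87 | 188 |
| 0 0 + | 8 | 253 | 56 | 97 |
| + + 0 | 4 | 636 | 145 | 258 |
| + − 0 | 4 | 304 | −29 | −118 |
| + 0 + | 4 | 723 | 114 | 167 |
| + 0 − | 4 | 217 | 2 | −27 |
| 0 + + | 4 | 419 | 143 | 285 |
| 0 + − | 4 | −87 | 31 | 91 |
| + + + | 2 | 889 | 201 | 355 |
| + + − | 2 | 383 | 89 | 161 |
| + − + | 2 | 557 | 27 | −21 |
| − + + | 2 | −51 | 85 | 215 |

The noiseless update is
$$m_0'=\sum_{|H|<H_0}P,\qquad m_j'=\sum_{|H|>H_0}P\,z_j\operatorname{sgn}H.$$
Up to sign, the only vanishing field is that of $\mathbf p$ at $\xi_0=1$, $z=(0,1,-1)$. For general $\nu$ it equals $\varrho(\nu)=(33\nu-2)/32$. Just above $\nu_*$, this row therefore has $|H|<H_0$. Summing the rows gives $\mathbf p\mapsto\mathbf q$, $\mathbf q\mapsto\mathbf p$ and $\tilde{\mathbf q}\mapsto\mathbf p$.

Thus $(\mathbf p,\mathbf q)$ is a grazing cycle, with $\boldsymbol\eta_1=(1,0,1,-1)$. The least positive field of $\mathbf q$ occurs only at $\xi_0=1$, $z=(-1,0,0)$, so $\boldsymbol\eta_2=(1,-1,0,0)$. Summing over all seven sites,
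$$G=5\nu_*-4=-122/33.$$
For $b\ge4/5$ this gives $\gamma>3$, and Proposition 2 applies.

Now let $b=1$, so that $\gamma=122/33$, and take $\kappa=\gamma e^{-\gamma^2/2}<0.004$. Then $f_\kappa$ maps $[0,0.01]$ into $[\gamma-0.14,\gamma]$ with $|f_\kappa'|<14$. It maps the latter interval into $[0,0.005]$ with $|f_\kappa'|<0.001$. Hence $y=0$ is attracted to a stable two-cycle of $f_\kappa$. By persistence, a fixed neighborhood of $Z=\iota(0)=0$ is attracted to a stable cycle of least period four.

The stated input has $\mathbf m=\frac12(1,0,1,0)$ and $v=1$. Its fields at $\nu_*$ are proportional to $\xi_0+62z_1+2z_2+31z_3$. The noiseless update therefore sends it to $\tilde{\mathbf q}$ and then to $\mathbf p$, with no vanishing field in either step. So the third layer differs from $(\mathbf p,1)$ by $O(e^{-\mathrm{const}/\alpha})$. This is $Z=o(1)$ in the coordinates (B3), which completes the proof. ∎

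### C. Long sequences

For even $c$ there are cycles in which the even and odd patterns exchange a larger and a smaller overlap. Their two phases are translates of one another, so their fields vanish at the same values of $\nu$ and condition (b) fails. In Appendix C we break this symmetry by reversing the response to a few specially chosen vectors $\boldsymbol\xi$. The outcome is the following.

**Proposition 3.** *Let $0<\bar\nu<2/3$. For every sufficiently large $c\equiv2\pmod4$ there is a grazing cycle, and these cycles can be chosen so that $\nu_*\to\bar\nu$ and $G\to-\infty$ as $c\to\infty$.*

Once $G\le-6$, we have $\gamma\ge3$ for every $b$. Propositions 2 and 3 therefore prove Theorem 2.

## IV. Discussion

A symmetric pattern matrix restricts the period to two at zero load, but does not do so at positive load. Positive semidefiniteness, on the other hand, excludes cycles at every positive load. Taken over all $c$, the two results meet at $\nu=2/3$.

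The scalings of Appendix B show how sensitive the cycles are to the load. The noise width is of order $\sqrt\alpha$ on one layer and of order $|\ln\alpha|^{-1/2}$ on the next. Along a cycle of period four or more, the larger width varies by an amount of order $|\ln\alpha|^{-3/2}$. The departure from period two thus vanishes only logarithmically with $\alpha$.

The windows we construct are very narrow, since they lie within $O\big(\sqrt{\alpha\ln|\ln\alpha|}\big)$ of $\nu_*$. We have also not shown that the single-pattern stimulus of Ref. [3] reaches the new cycles. Our theorems are therefore compatible with the numerical phase diagrams of that work.

The chaos established here is topological, and we do not claim a chaotic attractor. We also leave open whether odd periods above one occur, and whether the recurrent network of Ref. [6] has similar windows.

## Appendix A: The Lyapunov function

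We prove Theorem 1 by showing that, in the variable $a=\sqrt v$, the dynamics is an instance of the concave–convex procedure [13]. From the second layer on, $a\ge1$ and $|m_\mu|\le1$. Define
$$\Phi(\mathbf h,\Delta)=\Big\langle\int Dz\,T\ln\cosh\beta(\boldsymbol\xi\cdot\mathbf h+\Delta z)\Big\rangle,\qquad V(a)=\int_1^a\sqrt{t^2-1}\,dt,$$
where the integrand of $\Phi$ is $|\boldsymbol\xi\cdot\mathbf h+\Delta z|$ at $T=0$. Put
$$\mathcal E=\tfrac12\mathbf m\cdot A\mathbf m+\alpha\big[|\lambda|V(a)\big],\qquad \mathcal L=\mathcal E-\Phi(A\mathbf m,\Delta).$$

The function $\Phi$ is convex, and its gradient at $(A\mathbf m,\Delta)$ is $(\mathbf m',K\Delta)$. Write $\delta\mathbf m=\mathbf m'-\mathbf m$ and $\delta a=a'-a$. The Cauchy–Schwarz inequality gives $\Delta\Delta'\ge\alpha[\lambda^2aa']$, and therefore
$$\Phi(A\mathbf m',\Delta')-\Phi(A\mathbf m,\Delta)\ge\mathbf m'\cdot A\,\delta\mathbf m+\alpha K[\lambda^2a\,\delta a].$$
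By Eq. (3), the slope of $V$ at $a'$ is $K|\lambda|a$. The second derivative of $V$ is at least one, so
$$\mathcal E'-\mathcal E\le\mathbf m'\cdot A\,\delta\mathbf m+\alpha K[\lambda^2a\,\delta a]-\tfrac12\delta\mathbf m\cdot A\,\delta\mathbf m-\tfrac\alpha2\big[|\lambda|(\delta a)^2\big].$$
Subtracting, and using $0\le A\le2$ and $|\lambda|\le2$,
$$\mathcal L-\mathcal L'\ge\tfrac12\delta\mathbf m\cdot A\,\delta\mathbf m+\tfrac\alpha2\big[|\lambda|(\delta a)^2\big]\ge\tfrac14|A\,\delta\mathbf m|^2+\tfrac14(\Delta'-\Delta)^2. \tag{A1}$$

Next, $V(a)\ge(a-1)^2/2\ge a^2/4-1/2$ gives $\mathcal E\ge\Delta^2/8-\alpha$, while $\Phi\le2c+\Delta$. So $\mathcal L$ is bounded below, and the increments of $(A\mathbf m,\Delta)$ are square summable.

Since $\Delta\ge\sqrt{\alpha\Lambda_1}$, the Gaussian average in Eq. (2) makes $\mathbf m'$ a Lipschitz function of $(A\mathbf m,\Delta)$. The increments of $\mathbf m$ are therefore square summable as well. On a periodic trajectory $\mathbf m$ must then be constant, and Eq. (A1) forces $\delta a=0$. ∎

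## Appendix B: The two-layer map

We prove Proposition 1. Let $\phi$ be the standard Gaussian density and $Q(t)=\int_t^\infty\phi$. Both are entire functions, and $Q(t)\sim\phi(t)/t$ as $t\to\infty$ with $|\arg t|\le\pi/8$.

Let $\mathcal H$ contain one vector from each pair $\pm\boldsymbol\xi$, and put $t_{\boldsymbol\xi}=\boldsymbol\xi\cdot A\mathbf m/\Delta$. At $T=0$, Eq. (2) reads
$$\mathbf m'=2^{1-c}\sum_{\mathcal H}\boldsymbol\xi-2^{2-c}\sum_{\mathcal H}\boldsymbol\xi\,Q(t_{\boldsymbol\xi}),\qquad K\Delta=2^{2-c}\sum_{\mathcal H}\phi(t_{\boldsymbol\xi}). \tag{B1}$$
The first term equals $\mathbf q$ for $\mathcal H=\mathcal H_1$, and $\mathbf p$ for $\mathcal H=\mathcal H_2$.

*Parameters and coordinates.* Put $\pi_i=2^{2-c}|\Xi_i|$ and, for large $r$,
$$\bar\Delta=\pi_1\phi(r)\sqrt{\frac{\Lambda_2}{\Lambda_1}},\qquad s=\frac{\delta-\pi_1GQ(r)}{\bar\Delta},\qquad \Delta_0=\frac{\pi_2\,rs\,\phi(s)}{\kappa e^{\gamma^2/2}}\sqrt{\frac{\Lambda_3}{\Lambda_2}}. \tag{B2}$$
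Define $\alpha(r)$ and $\nu(r)$ by $\alpha\Lambda_1=\Delta_0^2$ and $\varrho(\nu)=r\Delta_0$. Then $s$ is of order $e^{r^2/2}$, and both $\Delta_0$ and $|\nu-\nu_*|$ are $O(e^{-s^2/3})$. The coordinates are
$$\mathbf m=\mathbf p+\frac{\Delta_0}{rs^2}\,\mathbf x,\qquad v=1+\frac{w}{r^2s^2}. \tag{B3}$$

We allow $\mathbf x$ and $w$ to be complex, and all estimates below are uniform on bounded sets. They show that the squared noise widths have arguments tending to zero. With principal square roots, $R_r$ is therefore holomorphic on any given ball for large $r$. By Cauchy's estimate it suffices to prove uniform convergence.

*First layer.* We have
$$\Delta=\Delta_0\Big(1+\frac{[\lambda^2w]}{\Lambda_1r^2s^2}\Big)^{1/2}.$$
For $\boldsymbol\xi\in\Xi_1$ this gives
$$t_{\boldsymbol\xi}=r+\frac{\psi_{\boldsymbol\xi}+o(1)}{rs^2},\qquad \psi_{\boldsymbol\xi}=\boldsymbol\xi\cdot A_*\mathbf x-\frac{[\lambda^2w]}{2\Lambda_1}.$$
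The mean of $\psi_{\boldsymbol\xi}$ over $\Xi_1$ is $\psi$. The other fields in $\mathcal H_1$ tend to positive constants, so their $Q$ and $\phi$ terms are $O(e^{-\mathrm{const}/\alpha})$. Hence
$$\mathbf m'=\mathbf q-\pi_1Q(r)\boldsymbol\eta_1+o(s^{-2}),\qquad K\Delta=\pi_1\phi(r)\Big(1-\frac{\psi+o(1)}{s^2}\Big).$$
By Eq. (3), $\Delta'^2=\Delta_0^2+(K\Delta)^2[\lambda^4v]/[\lambda^2v]$. The last ratio is $\Lambda_2/\Lambda_1+o(s^{-2})$, so
$$\Delta'=\bar\Delta\Big(1-\frac{\psi+o(1)}{s^2}\Big). \tag{B4}$$

*Second layer.* For $\boldsymbol\xi\in\mathcal H_2$ define the real number
$$s_{\boldsymbol\xi}=\boldsymbol\xi\cdot A_*\big(\mathbf q-\pi_1Q(r)\boldsymbol\eta_1\big)/\bar\Delta=O(s).$$
The preceding estimates give
$$t'_{\boldsymbol\xi}=s_{\boldsymbol\xi}\Big(1+\frac{\psi+o(1)}{s^2}\Big).$$
On $\Xi_2$ we have $s_{\boldsymbol\xi}=s$, and so $\phi(t'_{\boldsymbol\xi})=\phi(s)e^{-\psi+o(1)}$.

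Every other $\boldsymbol\xi\in\mathcal H_2$ either has $\boldsymbol\xi\cdot A_*\mathbf q>\delta$, or is a minimizer with $\boldsymbol\xi\cdot A_*\boldsymbol\eta_1<G$. Since $Q(r)/\bar\Delta$ is of order $1/r$, in both cases $s_{\boldsymbol\xi}\ge s+\mathrm{const}/r$ with a positive constant. As $s/r\to\infty$, these vectors have $\phi(t'_{\boldsymbol\xi})=O(\phi(s_{\boldsymbol\xi}))=o(\phi(s))$. Equation (B1) now gives
$$K'\Delta'=\pi_2\phi(s)\big(e^{-\psi}+o(1)\big),\qquad \mathbf m''=\mathbf p-\frac{\pi_2\phi(s)}s\big(e^{-\psi}\boldsymbol\eta_2+o(1)\big).$$

*The limit.* Write $y=Y(Z)$. By Eq. (B2),
$$\pi_2\phi(s)e^{-\psi}=\frac{\Delta_0\,y}{rs}\sqrt{\Lambda_2/\Lambda_3}.$$
It follows that $\mathbf x''=-\sqrt{\Lambda_2/\Lambda_3}\,y\,\boldsymbol\eta_2+o(1)$, and that
$$KK'=\frac{K\Delta}{\Delta'}\,\frac{K'\Delta'}{\Delta}=\frac{\sqrt{\Lambda_1/\Lambda_3}\;y+o(1)}{rs}.$$
Finally, $v''=1+K'^2\lambda^2+(KK')^2\lambda^4v$, with $K'=O(s\phi(s))$. Therefore $w''=(\Lambda_1/\Lambda_3)y^2\lambda^4+o(1)$, which is Eq. (5). ∎

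## Appendix C: Grazing cycles for long sequences

We prove Proposition 3. Let $c=2n$ with $n$ odd. Let $\mathbf 1$ be the constant vector and $\mathbf a=((-1)^\mu)_\mu$, so that $A\mathbf1=(2-\nu)\mathbf1$ and $A\mathbf a=-(2-3\nu)\mathbf a$.

Put $\sigma=\boldsymbol\xi\cdot\mathbf1/2$ and $d=\boldsymbol\xi\cdot\mathbf a/2$. These are integers, and $\sigma\pm d$ are the sums of $\boldsymbol\xi$ over the even and odd sites. In particular $\sigma+d$ is odd. The conditional mean of $\boldsymbol\xi$ given $(\sigma,d)$ is $(\sigma\mathbf1+d\,\mathbf a)/n$.

### 1. A two-sublattice cycle

Fix $x>0$. Choose an even integer $\sigma_0=x\sqrt n/2+O(1)$ and an integer $d_0=n/2+O(\sqrt n)$ with $d_0\equiv1\pmod{\sigma_0}$. Put $\tau=\sigma_0/d_0$, so that $\tau\sqrt n\to x$.

The equation $\sigma+\tau d=0$ forces $(\sigma,d)=k(-\sigma_0,d_0)$ with $k$ an odd integer. Since $|d|\le n$, we must have $k=\pm1$. Define
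$$W=\{\boldsymbol\xi:(\sigma,d)=(-\sigma_0,d_0)\},\qquad W'=\{\boldsymbol\xi:(\sigma,d)=(-\sigma_0,-d_0)\}.$$
In this appendix primes only distinguish the two phases.

Let $\epsilon(\sigma,d)=\operatorname{sgn}(\sigma+\tau d)$, with the values $\pm1$ on $\pm W$. Put $S=\langle\sigma\epsilon\rangle$ and $D=\langle d\,\epsilon\rangle$, and set
$$\mathbf q_0=\langle\boldsymbol\xi\,\epsilon(\sigma,d)\rangle=\frac{S\mathbf1+D\mathbf a}n,\qquad \mathbf p_0=\langle\boldsymbol\xi\,\epsilon(\sigma,-d)\rangle=\frac{S\mathbf1-D\mathbf a}n.$$
The fields of $\mathbf p_0$ (upper sign) and $\mathbf q_0$ (lower sign) are
$$\frac2n\Big((2-\nu)S\sigma\pm(2-3\nu)Dd\Big). \tag{C1}$$

The symmetry $\sigma\to-\sigma$ gives
$$S=\big\langle|\sigma|\,\mathbb 1_{|\sigma|>\tau|d|}\big\rangle\sim\sqrt{n/\pi},\qquad D=\big\langle|d|\,\mathbb 1_{|\sigma|\le\tau|d|}\big\rangle.$$
By the local limit theorem for the two independent sublattice sums, an admissible pair $(\sigma,d)=O(\sqrt n)$ has probability asymptotic to $(2/\pi n)e^{-(\sigma^2+d^2)/n}$. Every pair has probability at most $Cn^{-1}e^{-d^2/(Cn)}$ for a constant $C$. Summing over $d$ at fixed $\sigma=k$ and using dominated convergence, we obtain
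$$D\to\frac1\pi\sum_{k\in\mathbb Z}e^{-k^2/x^2},\qquad \frac{\tau S}D\to\frac{x\sqrt\pi}{\sum_{k\in\mathbb Z}e^{-k^2/x^2}}.$$
The last expression is continuous in $x$. It tends to $0$ as $x\to0$ and to $1$ as $x\to\infty$. Choose $x$ so that it equals $(2-3\bar\nu)/(2-\bar\nu)\in(0,1)$.

Define $\nu_0$ by $(2-3\nu_0)/(2-\nu_0)=\tau S/D$, so that $\nu_0\to\bar\nu$. At $\nu_0$ the fields (C1) are positive multiples of $\sigma\pm\tau d$. Outside $\pm W$ and $\pm W'$, respectively, their moduli are at least
$$2S/(nd_0)\ge\mathrm{const}\cdot n^{-3/2}. \tag{C2}$$
The field of $\mathbf p_0$ on $W$ and the field of $\mathbf q_0$ on $W'$ are the same affine function $h_0(\nu)$. It vanishes at $\nu_0$, and its slope $(2d_0/n)(\tau S-3D)$ has a negative limit.

### 2. Breaking the symmetry between the phases

A vector in $W$ has $n_+$ plus signs on the even sites and $n_-$ on the odd sites, where
$$n_\pm=(n\pm d_0-\sigma_0)/2,\qquad n_+\sim3n/4,\qquad n_-\sim n/4.$$
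In $W'$ the two counts are exchanged.

A *block* is an interval of sites carrying the value $1$ in its interior and a fractional value at its two ends. We build two profiles on $\mathbb Z_c$. Each is zero outside its blocks, and its blocks are separated by at least two sites.

- The profile $u$ has end value $1/2$ and two blocks, of lengths $4$ and $2n_+-2$.
- The profile $\tilde u$ has end value $4/7$ and seven blocks. One has length $3$ and an odd center, one has length $5$ and odd ends, four have length $4$, and one has length $2n_--18$. All seven lie in the interior of the long block of $u$.

There is room for this when $n$ is large. On each sublattice, $u$ has two ends and sum $n_+$, while $\tilde u$ has seven ends and sum $n_-$.

Let $\boldsymbol\zeta$ equal $2u-1$ on even sites and $2\tilde u-1$ on odd sites. Define $\boldsymbol\zeta'$ with the sublattices exchanged. Let $F$ consist of the vectors of $W$ that agree with $\boldsymbol\zeta$ wherever $|\zeta_\mu|=1$, and define $F'\subset W'$ from $\boldsymbol\zeta'$ in the same way. Then
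$$|F|=|F'|=\binom21\binom74=70,$$
and the means of $F$ and $F'$ are $\boldsymbol\zeta$ and $\boldsymbol\zeta'$. Put $g=\boldsymbol\zeta\cdot A\boldsymbol\zeta'$ and $e=4(1-\nu)/7$.

**Lemma.** *Let $0<\nu<1$. On $W$, the quantity $g-\boldsymbol\xi\cdot A\boldsymbol\zeta'$ is zero on $F$, equals $e$ on a nonempty set $F_1$ independent of $\nu$, and is at least $3e$ elsewhere. On $W'$, the quantity $g-\boldsymbol\xi\cdot A\boldsymbol\zeta$ is zero on $F'$ and at least $3e$ elsewhere.*

*Proof.* Define
$$E_\mu=(1-\nu)(u_{\mu-1}+u_{\mu+1}-1)+\nu\tilde u_\mu,$$
$$\tilde E_\mu=(1-\nu)(\tilde u_{\mu-1}+\tilde u_{\mu+1}-1)+\nu(u_\mu-1).$$
Then $(A\boldsymbol\zeta')_\mu$ equals $2E_\mu-\nu$ on even sites and $2\tilde E_\mu+\nu$ on odd sites. For $A\boldsymbol\zeta$ the sublattices are exchanged. The constants $\pm\nu$ contribute equally to all vectors of $W$, and equally to all vectors of $W'$.

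The quantity $E_\mu$ is zero at the ends of $u$. It is at least $(1-\nu)/2$ where $u=1$, and at most $-(1-\nu)/2$ where $u=0$.

The quantity $\tilde E_\mu$ is zero at the ends of $\tilde u$, and at most $-3(1-\nu)/7$ where $\tilde u=0$. Where $\tilde u=1$ it is at least $4(1-\nu)/7$, with one exception. At the center of the block of length three it equals $(1-\nu)/7$.

The two linear forms are thus maximized exactly on $F$ and $F'$. Averaging over these sets shows that both maxima equal $g$. Each site at which $\boldsymbol\xi$ violates a prescribed sign lowers the form by $4|E_\mu|$ or $4|\tilde E_\mu|$, as appropriate. This cost is $e$ at the exceptional site and at least $3e$ at every other prescribed site.

The exceptional site is odd, so the cost $e$ occurs only in the form on $W$. Let $F_1$ be the set of vectors of $W$ whose only violation is at this site. It is nonempty, because one can put plus signs on five of the seven odd ends of $\tilde u$. ∎

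### 3. The grazing cycle

Put $\omega=280\cdot2^{-c}$ and
$$\mathbf q=\mathbf q_0-\omega\boldsymbol\zeta,\qquad \mathbf p=\mathbf p_0-\omega\boldsymbol\zeta'.$$
These are the overlaps obtained by reversing $\epsilon(\sigma,d)$ on $\pm F$, and $\epsilon(\sigma,-d)$ on $\pm F'$, respectively.

The affine function $\varrho(\nu)=h_0(\nu)-\omega(g-e)$ has a simple zero $\nu_*=\nu_0+O(n\omega)$. Passing from $(\mathbf p_0,\mathbf q_0,\nu_0)$ to $(\mathbf p,\mathbf q,\nu_*)$ changes every field by $O(n^2\omega)$, which is exponentially small. The fields covered by Eq. (C2) therefore keep their signs and remain much larger than $\omega$ in modulus.

The lemma gives the remaining fields:
$$\boldsymbol\xi\cdot A\mathbf p\ \begin{cases}=\varrho-\omega e&\text{on }F,\\ =\varrho&\text{on }F_1,\\ \ge\varrho+2\omega e&\text{on the rest of }W,\end{cases}
\qquad
\boldsymbol\xi\cdot A\mathbf q\ \begin{cases}=\varrho-\omega e&\text{on }F',\\ \ge\varrho+2\omega e&\text{on the rest of }W'.\end{cases}$$
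For small $\varrho>0$, these signs are exactly the ones that define $\mathbf q$ and $\mathbf p$. At $\varrho=0$, only the fields of $\mathbf p$ on $\pm F_1$ vanish. Hence $(\mathbf p,\mathbf q)$ is a grazing cycle at $\nu_*\to\bar\nu$, with $\Xi_1=F_1$, $\delta=\omega e$ and $\Xi_2\subset-F'$.

It remains to bound $G$, with all quantities evaluated at $\nu_*$. By the lemma, $\boldsymbol\eta_1\cdot A_*\boldsymbol\zeta'=g-e$. A vector of $F'$ differs from $\boldsymbol\zeta'$ at only nine sites, by at most $2$ at each. The components of $A_*\boldsymbol\eta_1$ have modulus at most $2$. Therefore
$$G\le-g+e+36.$$
The maximum $g$ is at least the average of $\boldsymbol\xi\cdot A_*\boldsymbol\zeta'$ over $W$, so
$$g\ge\frac2n\Big((2-\nu_*)\sigma_0^2+(2-3\nu_*)d_0^2\Big)\sim\frac{(2-3\bar\nu)\,n}2.$$
Thus $G\to-\infty$. ∎
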